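# Data Integration without Record Linkage

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Several dependent experiments measure the same $p$ predictor objects on the same $n$ subjects, and we wish to find the predictors that have an effect in at least one experiment. The pseudolikelihood of Gao & Carroll (2017) never uses the linkage, that is, the knowledge of which records belong to the same subject. We ask how much any method must lose by doing without it. For independent predictors with categorical measurements, we find the exact boundary for consistent selection from unlinked files. The boundary is a minimum of Mahalanobis norms over certain partitions of the experiments, and it jumps as the true model size passes explicit multiples of $\log\log p$. After the last jump it equals the boundary for linked data, even when almost no subject can be re-identified. It is attained by a rule that knows neither the dependence nor the true model size, and its value for small models is attained in polynomial time. In contrast, for binary measurements, no rule based on the sample means is guaranteed to improve on analysing each experiment separately.

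## 1. INTRODUCTION

Two situations motivate this paper.

*Example 1.* Several laboratories profile the same cases and controls, each on its own platform. Each releases a de-identified file that holds, for every subject, the disease status and a high or low call for every gene. The files share no identifier. Which genes are associated with the disease on at least one platform?

*Example 2.* Every patient provides a tumour sample and a normal sample, and every platform grades the change in each gene on an ordinal scale. Again the files cannot be joined. Which genes have a nonzero mean change on at least one platform?

Gao & Carroll (2017) call the gene a predictor object and the platform an experiment. They add the marginal loglikelihoods and charge a model $s$ the penalty $\gamma_n\operatorname{tr}(H_s^{-1}V_s)$, where $H_s$ is the expected negative Hessian, $V_s$ is the covariance of the score, and $\gamma_n$ slightly exceeds $6\omega\log p$. Wu et al. (2023) developed a related criterion for estimating equations. Shuffling the subjects within each experiment leaves the pseudolikelihood unchanged. It also leaves the trace unchanged, because $H_s$ is block diagonal. Dependence between experiments enters only through the eigenvalue ratio $\omega$, which the theory takes as given. This raises the question of what the linkage is worth for selection.

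With independent Gaussian experiments linkage is irrelevant, and selection thresholds are well understood (Kolar et al., 2011; Butucea et al., 2023). Genetic meta-analyses correct for shared subjects with a correlation common to all markers (Lin & Sullivan, 2009; Turley et al., 2018). Here every gene may have its own dependence between platforms.

Unlinked files are also known as broken samples (DeGroot & Goel, 1980). Bai & Hsing (2005) and Jiao et al. (2025) characterized when dependence between two such files can be detected, in terms of their $\chi^2$-information; see also Paslev & Huleihel (2023). Recovering the linkage requires mutual information of order $\log n$ per subject (Cullina et al., 2018), and for several files the threshold is a minimum over partitions (Wang & Hu, 2026). In these papers the joint law is known and the target is the dependence or the linkage. In our problem both are nuisances, and we do not know which predictors carry the dependence. To our knowledge its selection boundary has not been studied.

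The answer involves a new scale. Suppose that $q$ true predictors are dependent across experiments. If their identities are known, the dependence is detectable as soon as $q\to\infty$, while using it to link the files requires $q$ of order $\log n$. We show that its full benefit for selection arrives when $q$ is a constant multiple of $\log\log p$, and we find the constants for any number of experiments.

## 2. FORMULATION WITH UNLINKED RECORDS

The number of experiments $K$ is fixed. For subject $i$ and predictor $j$, experiment $k$ reports a value $Y_{kij}$ in a fixed finite set $\mathcal A_k\subset[-1,1]$ that contains values of both signs. The vector $Y_{ij}=(Y_{1ij},\ldots,Y_{Kij})^{\rm T}$ has probability function $F_j$ on $\mathcal A=\prod_k\mathcal A_k$, mean $\theta^{(j)}=(\theta_{1j},\ldots,\theta_{Kj})^{\rm T}$ and covariance $\Sigma_j$, all of which may depend on $n$. The true model is $T=\{j:\theta^{(j)}\ne0\}$, and the other predictors are called null. Write
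$$L=\log p,\qquad z_j=n^{-1/2}\sum_{i=1}^nY_{ij}.$$

**Assumption 1.** The $Y_{ij}$ are independent over $i$ and $j$, and $F_j(y)\ge\delta$ for all $j$ and $y\in\mathcal A$, for some constant $\delta>0$.

The dependence between experiments is otherwise arbitrary. Independence between predictors is a real restriction, which Gao & Carroll (2017) do not impose.

**Assumption 2.** As $n\to\infty$, $\log n=O(L)$ and $\log L=o(\log n)$.

Thus $p$ may range from any positive power of $n$ to $\exp(n^{o(1)})$.

A record is a vector $(Y_{ki1},\ldots,Y_{kip})$. A selection rule is *unlinked* if it depends on the data only through the $K$ unordered collections of records. Example 2 has this form directly. In Example 1, code the disease status $D_i$ and the calls $X_{kij}$ as $\pm1$, and put $Y_{kij}=D_iX_{kij}$. If $D_i$ is a fair sign independent of the $Y_{ij}$, then experiment $k$ follows a logistic regression with coefficients $2\operatorname{artanh}\theta_{kj}$, whose likelihood is a symmetric function of the records. Every method of combining the marginal likelihoods is therefore an unlinked rule.

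**Definition 1.** A nonempty set $T_0\subset T$ of size $q$ has *type* $(\mu,F,\kappa)$ if $\log q=o(L)$, $q/\log\log p\to\kappa\in[0,\infty]$ and, uniformly over $j\in T_0$,
$$F_j\to F,\qquad (n/L)^{1/2}\theta^{(j)}\to\mu .$$

Let $\Sigma$ be the covariance of $F$. A subscript $B\subset\{1,\ldots,K\}$ denotes restriction to the experiments in $B$. For a partition $\Pi$ of the experiments, $\Sigma_\Pi$ is $\Sigma$ with the entries between different blocks set to zero. For disjoint nonempty $B$ and $B'$, put
$$m(B,B')=\sum_{a,b}\frac{F_{B\cup B'}(a,b)^2}{F_B(a)F_{B'}(b)} .$$
This is one plus the $\chi^2$-information, and it equals one only under independence.

**Definition 2.** A partition is *concealed* if $\kappa\log m(B,B')<1$ for every two distinct blocks $B,B'$, where $\infty\times0=0$. Define
$$\Delta_\kappa=\min\{\mu^{\rm T}\Sigma_\Pi^{-1}\mu:\ \Pi\text{ is concealed}\}.$$
We call $\kappa$ *critical* if $\kappa\log m(B,B')=1$ for some disjoint $B,B'$.

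The partition with one block is always concealed, and every partition is concealed when $\kappa=0$. So $\Delta_\kappa$ is a nondecreasing step function that can jump only at the finitely many critical values. Beyond the largest of these, concealed partitions have pairwise independent blocks, and $\Delta_\kappa=\mu^{\rm T}\Sigma^{-1}\mu$. We shall show that the selection boundary is $\Delta_\kappa=2$.

## 3. FEATURE SELECTION

Put $N=\lceil L^7\rceil$, $\epsilon=1/\log L$ and $t=\lceil(\log L)^2\rceil$. Our rule maintains a partition $\Pi$, initially into singletons, and a file of $n$ merged records for each block. The original files are sorted first, so the rule is unlinked.

A *contrast* between $B$ and $B'$ is a pair of functions $(f,f')$ of one of two kinds: indicators of given values of $y_B$ and $y_{B'}$, or coordinates $(y_k,y_l)$ with $k\in B$ and $l\in B'$. There are boundedly many contrasts. Given a contrast, let $u_j,v_j\in\mathbb R^n$ hold the values of $f$ and $f'$ for predictor $j$ in the two files, centred at their sample means. For a permutation $\pi$, put
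$$\hat c_j(\pi)=n^{-1}\sum_iu_{ji}v_{j\pi(i)},$$
and let $\hat g(\pi)$ be the average of the $N$ largest values of $|\hat c_j(\pi)|$. To *merge from* $\pi$ means to join the two files by a permutation $\pi'$ that maximizes
$$\sum_{j=1}^p\psi\{\hat c_j(\pi)\}\hat c_j(\pi'),\qquad \psi(x)=\operatorname{sign}(x)\min(1,2|x|/\epsilon)^{2L}.$$
This is a linear assignment problem. Finally, let $\hat\Sigma_{j,\Pi}$ be the block diagonal matrix of within-file sample covariances, and put $W_j(\Pi)=z_j^{\rm T}\hat\Sigma_{j,\Pi}^{-1}z_j/L$.

*Step 1.* While some contrast between two blocks has $\max_\pi\hat g(\pi)\ge\epsilon$, merge those blocks from a maximizing $\pi$. Call the final partition $\hat\Pi$.

*Step 2.* Select every $j$ with $W_j(\hat\Pi)>2+\epsilon^{1/2}$.

*Step 3.* Consider each pair of blocks $B,B'$ of $\hat\Pi$, each contrast between them, each set $S$ of between $1$ and $t$ predictors, and each function $w:\mathcal A_B\times\mathcal A_{B'}\to\{1,\ldots,t\}$. With $i$ and $i'$ indexing the records of the two files, form
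$$M_{ii'}=\prod_{l\in S}w(Y_{Bil},Y_{B'i'l}),\qquad R_j=\frac{|u_j^{\rm T}Mv_j|}{\sigma(M)}\quad(j\notin S).$$
Here $\sigma(M)=\|M\|_F(tL)^{1/2}+\|M\|tL$, with the Frobenius and operator norms. Flag $j$ if $R_j\ge R_{(N)}+t$, where $R_{(N)}$ is the $N$th largest value. Select every $j$ that is flagged at least once and has $\|z_j\|^2>L^{1/2}$.

Step 1 links two files when many predictors are dependent between them. Step 3 handles the case where few are. The entries of $M$ play the role of the match weights of Fellegi & Sunter (1969), but no match is ever declared. The bilinear statistic is related to the spectral test of Jiao et al. (2025). Let $\hat T$ be the set selected in Steps 2 and 3.

**Theorem 1.** *Under Assumptions 1 and 2, ${\rm pr}(\hat T\subset T)\to1$. If $T_0\subset T$ has type $(\mu,F,\kappa)$, with $\kappa$ not critical and $\Delta_\kappa>2$, then ${\rm pr}(T_0\subset\hat T)\to1$.*

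The rule is therefore selection consistent whenever $T$ is a union of boundedly many such sets. It does not use $\delta$, $\mu$, $F$ or $q$.

The conclusion can hold when linking is impossible. Suppose that the null predictors are independent across experiments, and that $T$ has type $(\mu,F,\infty)$ with $q=o(\log n)$. Even if every record is labelled with its subject's cell in $\mathcal A^q$, the correspondence within each cell remains uniformly random. Any matching of two files then has on average at most $|\mathcal A|^q=n^{o(1)}$ correct pairs. Nevertheless, Theorem 1 needs only $\mu^{\rm T}\Sigma^{-1}\mu>2$.

Enumerating subsets and signs in Steps 1 and 3 takes quasi-polynomial time. A faster rule uses the fact that null predictors numerous enough to cause false selections also produce many near misses, from which the files can be linked. Fix $\zeta>0$, start from singletons, and repeat the following.

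*Fast rule.* Let $\mathcal D=\{j:2+\zeta<W_j(\Pi)\le2+2\zeta\}$. If $|\mathcal D|<N$ or $\Pi$ has one block, stop and return $\tilde T=\{j:W_j(\Pi)>2+2\zeta\}$. Otherwise take $\mathcal J\subset\mathcal D$ of size $N$ and put $b_j=L^{-1/2}\hat\Sigma_{j,\Pi}^{-1}z_j$. Maximize $\sum_{j\in\mathcal J}b_{jk}b_{jl}\hat c_j(\pi)$ over $\pi$ and over coordinate contrasts $(y_k,y_l)$ between different blocks, and merge from the maximizer.

**Theorem 2.** *The fast rule runs in time polynomial in $n$ and $p$. Under Assumptions 1 and 2, if $|T|=p^{o(1)}$ and*
$$\liminf_n\ \min_{j\in T}\ \min_\Pi\ (n/L)\,\theta^{(j){\rm T}}\Sigma_{j,\Pi}^{-1}\theta^{(j)}>2+2\zeta,$$
*then ${\rm pr}(\tilde T=T)\to1$.*

For a true model of a single type, the condition is $\Delta_0>2+2\zeta$. The proof uses the finite alphabets only to bound the measurements and the eigenvalues of $\Sigma_j$. Theorem 2 therefore also holds for continuous measurements in $[-1,1]$ whose covariance eigenvalues are bounded away from zero.

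## 4. SHARPNESS OF THE BOUNDARY

Let $F$ be positive on $\mathcal A$, and let $F^*\to F$ have mean $\theta$ with $(n/L)^{1/2}\theta\to\mu\ne0$. Let $q$ and $\kappa$ be as in Definition 1. Given a probability function $G$ with mean zero, draw $T$ uniformly among sets of size $q$, and put $F_j=F^*$ on $T$ and $F_j=G$ elsewhere. In the next two theorems the rule may know $q$, $F^*$ and $G$.

**Theorem 3.** *Under Assumption 2, if $\Delta_\kappa<2$, then there is a sequence $G$, bounded away from zero, for which every unlinked rule selects $T$ with probability tending to zero. If $\mu^{\rm T}\Sigma^{-1}\mu<2$, the same is true for rules that use the linkage.*

The second statement is the familiar $2\log p$ threshold, included for comparison. By Theorems 1 and 3, at noncritical $\kappa$ the loss of linkage multiplies the required squared effect size by exactly $\mu^{\rm T}\Sigma^{-1}\mu/\Delta_\kappa$, in the worst case over the null predictors. Informally, $q$ dependent predictors make two unlinked files as informative about a further covariance as $m^q$ linked subjects. About $\log p$ such subjects are needed to single out one predictor among $p$.

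The individual records remain necessary even though their linkage is not.

**Theorem 4.** *Let $\mathcal A_k=\{-1,1\}$ for all $k$. Under Assumption 2, if $\max_k\mu_k^2<2$, then there is a positive $G$ for which every rule based only on $z_1,\ldots,z_p$ selects $T$ with probability tending to zero.*

If $\max_k\mu_k^2>2$, thresholding each experiment separately succeeds, by Hoeffding's inequality. Theorem 4 covers the criterion of Gao & Carroll (2017) built from product Bernoulli likelihoods, with any weights and any $\gamma_n$, since it is then a function of the $z_j$. For $\Sigma=I$ and $\mu=(a,\ldots,a)^{\rm T}$, that criterion can fail whenever $a^2<2$. The fast rule, with $\zeta$ small, succeeds whenever $a^2>2/K$.

## 5. NUMERICAL EXAMPLES

Take binary measurements with $F(y)=2^{-K}(1+\frac12\sum_{k<l}y_ky_l)$ and $K=2$ or $3$, so that all correlations are $1/2$. Then $m=5/4$ between two single experiments, and $m=4/3$ between a pair and a third experiment. The critical values are $\kappa_1=1/\log(4/3)\approx3.48$, which occurs only for $K=3$, and $\kappa_2=1/\log(5/4)\approx4.48$. Table 1 gives exact asymptotic thresholds, not simulation results.

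*Table 1. The value of $a^2$ above which consistent selection can be guaranteed*

| $\mu/a$ | Means only | Unlinked, $\kappa<\kappa_1$ | Unlinked, $\kappa_1<\kappa<\kappa_2$ | Unlinked, $\kappa>\kappa_2$ | Linked |
|---|---|---|---|---|---|
| $(1,1)$ | 2 | 3/2 | 3/2 | 3/2 | 3/2 |
| $(1,0)$ | 2 | 2 | 2 | 3/2 | 3/2 |
| $(1,-1)$ | 2 | 1 | 1 | 1/2 | 1/2 |
| $(1,1,1)$ | 2 | 4/3 | 4/3 | 4/3 | 4/3 |
| $(1,1,-1)$ | 2 | 6/7 | 2/3 | 4/11 | 4/11 |

With equal effects the linkage has no value, and the fast rule reaches the linked boundary. In the last row the least favourable partition is first $\{12\,|\,3\}$, then $\{1\,|\,2\,|\,3\}$, and finally $\{123\}$.

Our tuning sequences were chosen for the proofs and are too conservative for routine use. We have not treated critical $\kappa$, correlated predictors or partly overlapping samples. We also do not know whether $\Delta_\kappa$ is attainable in polynomial time when it exceeds $\Delta_0$.

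## APPENDIX 1

### Conventions and standard results

The letters $c$ and $C$ denote positive constants, and *with high probability* means with probability tending to one. Assumption 2 gives $L=n^{o(1)}$.

In the proofs we number all records by subject, so the true linkage is the identity. Statistics are defined for all partitions and all disjoint $B,B'$, using the true linkage within blocks. They agree with those computed by a rule as long as it has made no wrong merge. For a contrast, let $c_j={\rm cov}_{F_j}(f,f')$, so that $|c_j|\le1$, and let $g$ be the average of the $N$ largest $|c_j|$. Let $u_j^0,v_j^0$ be the versions of $u_j,v_j$ centred at population means. Let $\phi(\pi)$ be the fraction of fixed points of $\pi$.

By Hoeffding's inequality, with high probability the sample means and correctly linked sample covariances of all coordinates and contrasts are within $C(L/n)^{1/2}$ of their population values, for all $j$. We use this throughout, together with three standard results.

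(R1) If $x$ has independent centred coordinates bounded by $2$, then the $L_r$ norm of $x^{\rm T}Ax-E(x^{\rm T}Ax)$ is at most $C(\|A\|_Fr^{1/2}+\|A\|r)$ for $r\ge1$. This is the integrated form of the Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1).

(R2) If $L^{-1}\log E\exp(Ls^{\rm T}x_n)\to s^{\rm T}Vs/2$ for all $s$, with $V$ positive definite, then $x_n$ obeys a large deviation principle with speed $L$ and rate $x^{\rm T}V^{-1}x/2$ (Dembo & Zeitouni, 1998, Theorem 2.3.6).

(R3) Let $U$ be a sum of $n$ independent copies of a vector on $\{0,1\}^K$ with covariance $V$. Then $n^{K/2}{\rm pr}(U=x)$ differs by $o(1)$ from the $N(0,V)$ density at $n^{-1/2}(x-EU)$, uniformly over $x\in\mathbb Z^K$ and over probability functions bounded below by a positive constant. This is the local central limit theorem (Bhattacharya & Rao, 1976, §22). The uniformity follows from the characteristic function bounds in the proof of Lemma A5.

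## APPENDIX 2

### Proofs of the theorems

Lemmas A1–A5 are stated and proved in Appendix 3.

**Proof of Theorem 1.** We work on the events of Lemmas A1(a) and A2–A4. Lemma A2 gives $|\hat g(\pi)-\phi(\pi)g|\le CL^{-3}$ for every $\pi$. Suppose that a maximizer $\pi$ has $\hat g(\pi)\ge\epsilon$. Then $g\ge3\epsilon/4$, and comparison with the identity gives $1-\phi(\pi)\le CL^{-3}/\epsilon\le L^{-2}$. By Lemma A3 and induction, every merge is correct. On termination,
$$g<2\epsilon\quad\text{for every contrast between blocks of }\hat\Pi. \tag{A1}$$

For each possible contrast, take $2N$ predictors with the largest $|c_j|$, and let $\mathcal E$ be the union of these sets. It is nonrandom and has size $O(L^7)$. By Hoeffding's inequality, with high probability every null $j\in\mathcal E$ has $\|z_j\|^2\le L^{1/2}$, so neither Step 2 nor Step 3 selects it.

For a null $j\notin\mathcal E$, (A1) gives $\hat\Sigma_{j,\hat\Pi}=\Sigma_j+O(\epsilon)$. Lemma A1(a) then gives $W_j(\hat\Pi)\le2+O(\epsilon)$, so Step 2 does not select $j$. If a predictor $j$ is flagged, Lemma A4(a) and $t\to\infty$ imply that $|c_j|>|c_{j'}|$ for all but at most $N+t\le2N$ indices $j'$. Hence $j\in\mathcal E$. This proves the first claim.

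Since $\log q=o(L)$, we have $L^{-1/2}z_j\to\mu$ in probability, uniformly over $j\in T_0$. If $\hat\Pi$ is concealed, then $W_j(\hat\Pi)\ge\Delta_\kappa-o_p(1)$ uniformly on $T_0$, and Step 2 selects all of $T_0$.

Otherwise, because $\kappa$ is not critical, two blocks of $\hat\Pi$ have $\kappa\log m(B,B')>1$. They are dependent under $F$, so some indicator contrast has $|c_j|\ge c$ throughout $T_0$. For $j\in T_0$, take $S$ and $w$ from Lemma A4(b). By Lemma A4(a) and (A1),
$$R_j-R_{(N)}\ge(c-2\epsilon)\Theta(M)-C\ge t .$$
So $j$ is flagged, and it is selected because $\mu\ne0$. ∎

**Proof of Theorem 2.** There are at most $K-1$ merges, each requiring boundedly many assignment problems, so the running time is polynomial. With high probability every $j\in T$ has $W_j(\Pi)>2+2\zeta$ for all $\Pi$. As long as the merges are correct, $\mathcal J$ therefore contains only null predictors.

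For $j\in\mathcal J$, the vector $b_j$ is bounded because $W_j\le2+2\zeta$. With $x_j=L^{-1/2}z_j$, Lemma A1(a) gives
$$2+o(1)\ge x_j^{\rm T}\Sigma_j^{-1}x_j\ge2b_j^{\rm T}x_j-b_j^{\rm T}\Sigma_jb_j=W_j(\Pi)-b_j^{\rm T}(\Sigma_j-\Sigma_{j,\Pi})b_j+o(1).$$
Hence $b_j^{\rm T}(\Sigma_j-\Sigma_{j,\Pi})b_j\ge\zeta/2$. Averaging over $\mathcal J$ shows that some $k,l$ in different blocks have
$$\alpha_{kl}=N^{-1}\sum_{j\in\mathcal J}b_{jk}b_{jl}(\Sigma_j)_{kl}\ge\zeta/(2K^2).$$
By Lemma A2, the objective divided by $N$ is $\phi(\pi)\alpha_{kl}+O(L^{-3})$, uniformly in $k,l,\pi$. At its maximizer, therefore, $\alpha_{kl}\ge c$ and $1-\phi(\pi)=O(L^{-3})$. As the $b_j$ are bounded, $g$ is bounded away from zero for this contrast. Lemma A3 shows that the merge is correct.

It remains to exclude false selections at termination. With one block, Lemma A1(a) does so. For any other fixed $\Pi$, let $W_j^0=x_j^{\rm T}\Sigma_{j,\Pi}^{-1}x_j$, so that $W_j(\Pi)=\{1+o_p(1)\}W_j^0$ uniformly. Let $e_1$ and $e_2$ be the expected numbers of null predictors with $W_j^0$ in $(2+1.2\zeta,2+1.4\zeta)$ and in $(2+1.8\zeta,\infty)$. Lemma A1(b) gives $e_2\le p^{-\gamma}e_1$ with $\gamma=\zeta/(4K)$.

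If $e_1\le p^{\gamma/2}$, Markov's inequality shows that with high probability no null predictor has $W_j(\Pi)>2+2\zeta$. If $e_1>p^{\gamma/2}$, independence and Chebyshev's inequality give $|\mathcal D|\ge e_1/2\ge N$ with high probability, so the rule does not stop at $\Pi$. A union bound over partitions completes the proof. ∎

**Proof of Theorem 3.** Choose a concealed $\Pi$ with $\Delta=\mu^{\rm T}\Sigma_\Pi^{-1}\mu<2$. If $\mu^{\rm T}\Sigma^{-1}\mu<2$, take the partition with one block; this covers the case $\kappa=\infty$. We reveal the linkage within the blocks of $\Pi$, so the argument proves both statements.

Let $\Sigma_B^*$ be the covariance of $F_B^*$, and put
$$G_B(y)=F_B^*(y)\{1-\theta_B^{\rm T}(\Sigma_B^*)^{-1}(y-\theta_B)\},\qquad G=\prod_{B\in\Pi}G_B .$$
For large $n$ this is a probability function with mean zero, bounded away from zero.

Reveal also a random subset $T_1$ of $q-1$ members of $T$. The last member is uniform among the other $p-q+1$ predictors. Let $P_j$ be the law of the unordered block files when that member is $j$. Define $P_j'$ and $Q$ in the same way, with $F_j$ replaced by $\prod_BF_B^*$ and by $G$, respectively. The law $Q$ does not depend on $j$.

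The complete-data loglikelihood ratio for the last two models is
$$\sum_i\sum_B\log\{F_B^*(Y_{Bij})/G_B(Y_{Bij})\}.$$
It is a function of the unordered files, so it equals $\log(dP_j'/dQ)$. Under $P_j$ it is a sum over subjects of independent terms of order $(L/n)^{1/2}$. Its variance is $O(L)$, and Taylor expansion gives the mean $\{\Delta/2+o(1)\}L$.

We next bound the Kullback–Leibler divergence of $P_j$ from $P_j'$. Let $U_B$ be the table of counts of the patterns of the $q$ true predictors in block $B$, and let $U=(U_B)$. Let $U_B^-$ and $U^-$ be the corresponding tables for $T_1$. Under either law, the files can be generated from $U$ by appending independent draws from $G_B$ to every record. It is therefore enough to compare the laws of $U$.

Each single block has the same law under $P_j$ and $P_j'$. Under $P_j'$, predictor $j$ is appended independently in the different blocks. Hence
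$$P_j'(U)=P_j(U^-)\prod_BP_j(U_B)/P_j(U_B^-).$$
Writing ${\rm ent}$ for entropy under $P_j$, we obtain
$${\rm KL}(P_j\|P_j')\le\Big\{\sum_B{\rm ent}(U_B)-{\rm ent}(U)\Big\}-\Big\{\sum_B{\rm ent}(U_B^-)-{\rm ent}(U^-)\Big\}.$$
The second bracket is nonnegative. The first is zero if there is one block. Otherwise $\kappa<\infty$, and Lemma A5 bounds it by $C\sum_{B\ne B'}L^{\kappa\log m(B,B')+o(1)}$, which is $o(L)$ because $\Pi$ is concealed.

The positive part of a loglikelihood ratio has mean at most the divergence plus one. Markov's inequality therefore gives $\log(dP_j/dQ)\le\{\Delta/2+o_p(1)\}L$ under $P_j$. Take $\gamma>0$ with $\Delta/2<1-\gamma$. Any estimate $\hat\jmath$ of the last member satisfies
$$P_j(\hat\jmath=j)\le P_j(dP_j/dQ>p^{1-\gamma})+p^{1-\gamma}Q(\hat\jmath=j). \tag{A2}$$
The first term is $o(1)$ and is the same for all $j$. The average of the second over $j$ is at most $p^{1-\gamma}/(p-q+1)\to0$. ∎

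**Proof of Theorem 4.** Choose $b$ with $\max_k|\mu_k|<b<2^{1/2}$. Let $G$ be the law of $(s_0s_1,\ldots,s_0s_K)$, where the $s_k$ are independent signs, $E(s_0)=0$ and $E(s_k)=\mu_k/b$ for $k\ge1$. Then $G$ is positive and has mean zero. Its covariance satisfies $V\succeq\mu\mu^{\rm T}/b^2$, so $\mu^{\rm T}V^{-1}\mu\le b^2<2$.

Let $G^*(y)\propto G(y)\exp(\beta^{\rm T}y)$ have mean $\theta$, so that $\beta=V^{-1}\theta+O(\|\theta\|^2)$. When $F_j=F^*$, the loglikelihood ratio of $z_j$ for $G^*$ against $G$ is
$$n^{1/2}\beta^{\rm T}z_j-n\log E_G\exp(\beta^{\rm T}Y)=\{\mu^{\rm T}V^{-1}\mu/2+o_p(1)\}L .$$
By (R3), the loglikelihood ratio of $z_j$ for $F^*$ against $G^*$ is $O_p(1)$, since the two laws have the same mean and lattice. Reveal $q-1$ true predictors and apply (A2) to the laws of $(z_1,\ldots,z_p)$. ∎

## APPENDIX 3

### Proofs of the technical lemmas

Assumptions 1 and 2 are in force.

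**Lemma A1.** *(a) With high probability, $z_j^{\rm T}\Sigma_j^{-1}z_j\le2(1+\epsilon)L$ for all null $j$.*

*(b) Let $\tau_j\in[1,K]$ be the largest eigenvalue of $\Sigma_{j,\Pi}^{-1}\Sigma_j$. For fixed $0<a<b\le\infty$, uniformly over null $j$,*
$${\rm pr}(a<z_j^{\rm T}\Sigma_{j,\Pi}^{-1}z_j/L<b)=p^{-a/(2\tau_j)+o(1)} .$$

*Proof.* The eigenvalues of $\Sigma_j$ are bounded away from zero and infinity. Choose $O(\epsilon^{-K})$ unit vectors $e$ such that $\max_ee^{\rm T}x\ge(1-\epsilon/4)\|x\|$ for all $x$. Bernstein's inequality, applied to each $e^{\rm T}\Sigma_j^{-1/2}z_j$, bounds the failure probability for one $j$ by $O(\epsilon^{-K})p^{-1-\epsilon/4}=o(p^{-1})$. This proves (a).

For (b), compactness lets us consider sequences along which $\Sigma_j\to V$. Since the measurements are bounded and $L=o(n)$, (R2) applies to $L^{-1/2}z_j$. The infimum of the rate over $\{a<x^{\rm T}V_\Pi^{-1}x<b\}$ is $a/\{2\lambda_{\max}(V_\Pi^{-1}V)\}$. This is continuous in $a$, which gives the claim. ∎

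**Lemma A2.** *With high probability, for all contrasts, all permutations $\pi$ and all sets $\mathcal J$ of size $N$,*
$$N^{-1}\sum_{j\in\mathcal J}|\hat c_j(\pi)-\phi(\pi)c_j|\le CL^{-3}.$$

*Proof.* Population centring changes $\hat c_j(\pi)$ by $O(L/n)$. Fix $\pi$, $\mathcal J$ and signs $s_j$. The sum $\sum_{j\in\mathcal J}s_j\sum_iu^0_{ji}v^0_{j\pi(i)}$ has mean $n\phi(\pi)\sum_{j\in\mathcal J}s_jc_j$. It depends on $nN$ independent vectors, each of which enters at most two bounded terms. By McDiarmid's inequality, it exceeds its mean by $nNx$ with probability at most $\exp(-cnNx^2)$. There are at most $Cn!(2p)^N$ choices, so it suffices to take $x^2=C(N^{-1}\log n+L/n)=O(L^{-6})$. ∎

**Lemma A3.** *With high probability, for every contrast with $g\ge3\epsilon/4$ and every $\pi$ with $1-\phi(\pi)\le L^{-2}$, merging from $\pi$ gives the true linkage.*

*Proof.* For all such $\pi$ we have $\max_j|\hat c_j(\pi)-c_j|\le CL^{-2}$. Since $|c_j|\le1$, at least $\epsilon N/4$ predictors have $|c_j|\ge\epsilon/2$. Hence $\Psi=\sum_j|\psi(c_j)|\ge\epsilon N/4$.

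The predictors with $|c_j|\le\epsilon/4$ have total absolute weight at most $p\{1/2+o(1)\}^{2L}=o(1)$, whether we use $c_j$ or $\hat c_j(\pi)$. For the others,
$$\psi\{\hat c_j(\pi)\}/\psi(c_j)=1+O\{1/(L\epsilon)\}=1+o(\epsilon).$$
So, uniformly in $i$, $i'$ and $\pi$,
$$\sum_j\psi\{\hat c_j(\pi)\}u_{ji}v_{ji'}=\sum_j\psi(c_j)u^0_{ji}v^0_{ji'}+o(\epsilon\Psi).$$

The sum on the right has independent terms and does not involve $\pi$. Its mean is zero for $i\ne i'$ and at least $\epsilon\Psi/4-o(1)$ for $i=i'$. Since $\sum_j\psi(c_j)^2\le\Psi$, Hoeffding's inequality bounds the probability of a deviation of $\epsilon\Psi/10$ by $2\exp(-c\epsilon^2\Psi)=o(n^{-2})$. Every diagonal score thus exceeds every off-diagonal score, and the identity is the unique maximizer. ∎

For the next lemma, put $\tilde M=(I-11^{\rm T}/n)M(I-11^{\rm T}/n)$ and $\Theta(M)=|\operatorname{tr}\tilde M|/\sigma(M)$.

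**Lemma A4.** *(a) With high probability, $\big|R_j-|c_j|\Theta(M)\big|\le C$ for all $B,B'$, contrasts, $S$, $w$ and $j\notin S$.*

*(b) Let $T_0$ have type $(\mu,F,\kappa)$, with $\kappa\log m(B,B')>1$. With high probability, for every $j\in T_0$ there are $S\not\ni j$ and $w$ as in Step 3 with $\Theta(M)\ge L^c$.*

*Proof.* (a) Condition on the predictors in $S$. Then $u_j^{\rm T}Mv_j=u_j^{0{\rm T}}\tilde Mv_j^0$ has mean $c_j\operatorname{tr}\tilde M$. Its centred diagonal part has $L_r$ norm at most $C\|M\|_Fr^{1/2}$, by Hoeffding's inequality. Its off-diagonal part is four times the average, over subsets $I\subset\{1,\ldots,n\}$, of
$$\sum_{i\in I,\,i'\notin I}\tilde M_{ii'}u_{ji}^0v_{ji'}^0 .$$
For fixed $I$ the variables in this sum are independent, so (R1) applies. By Minkowski's inequality, the whole centred form has $L_r$ norm at most $C(\|M\|_Fr^{1/2}+\|M\|r)$. With $r=3tL$, Markov's inequality bounds the probability of a deviation of $C\sigma(M)$ by $p^{-3t}$. There are only $p^{t+1}t^{O(1)}$ choices.

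(b) Write $m=m(B,B')$. Choose a finite $\kappa'<\kappa$ with $\kappa'\log m=1+2\gamma>1$, and let $r=\lfloor\kappa'\log L\rfloor$. For large $n$ we have $r<\min(q,t)$. Fix $S_0\subset T_0$ of size $r+1$. For each $j\in T_0$, take $S\subset S_0\setminus\{j\}$ of size $r$.

Let $\ell=F_{B\cup B'}/(F_BF_{B'})$ and $w=\lceil t^{1/2}\ell\rceil$, which takes values in $\{1,\ldots,t\}$ for large $n$. Since $\Theta$ is scale invariant, we may replace $w$ by $t^{-1/2}w=\{1+o(1)\}\ell$.

The joint table of $S_0$ has $L^{O(1)}$ cells, each of probability at least $\delta^{r+1}=L^{-O(1)}$. With high probability, all its relative frequencies equal their probabilities up to a factor $1+o(1)$. The mean of $\ell$ under $F_{B\cup B'}$ is $m$, and so is the mean of $\ell^2$ under $F_B\times F_{B'}$. Averaging $\ell$ over either argument under its marginal law gives one. As $\{1+o(1)\}^r=L^{o(1)}$, it follows that
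$$\operatorname{tr}M=nL^{1+2\gamma+o(1)},\qquad\|M\|_F^2=n^2L^{1+2\gamma+o(1)},$$
and every row and column sum of $M$ is $nL^{o(1)}$. The entries are nonnegative, so $\|M\|\le nL^{o(1)}$. Finally $|\operatorname{tr}\tilde M-\operatorname{tr}M|\le\|M\|$, and hence $\Theta(M)\ge L^{\gamma-o(1)}$. ∎

The last lemma rests on the approximate normality of the tables. Jiao et al. (2025) use this idea for two files and a fixed number of cells. We need it in entropy, for several files and a growing number of cells.

**Lemma A5.** *Let $q=O(\log L)$ predictors have law $F^*\ge\delta$, and let $U=(U_B)_{B\in\Pi}$ be their tables of counts. With $m^*$ computed from $F^*$,*
$$\sum_B{\rm ent}(U_B)-{\rm ent}(U)\le\frac1{2\delta}\sum_{B\ne B'}\{m^*(B,B')^q-1\}+o(1),$$
*where the sum is over ordered pairs of blocks.*

*Proof.* Omit one reference cell from each table. Then $U$ is a sum of $n$ independent copies of an indicator vector $\xi\in\{0,1\}^d$, with $\|\xi\|_1\le K$ and $d=n^{o(1)}$. The vector $\xi$ equals zero, and equals each unit coordinate vector, with probability at least $\delta^q=n^{-o(1)}$. Let $V={\rm cov}(\xi)$ and let $\xi'$ be an independent copy of $\xi$. Then
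$$s^{\rm T}Vs=\tfrac12E\{s^{\rm T}(\xi-\xi')\}^2\ge\delta^{2q}\|s\|^2 .$$

We first bound the point probabilities. The characteristic function $\varphi$ of $\xi$ satisfies $|\varphi(s)|^2=E\cos\{s^{\rm T}(\xi-\xi')\}$. For $s\in[-\pi,\pi]^d$ this gives
$$|\varphi(s)|^n\le\begin{cases}\exp\{-(1-Cn^{-2/3})\,ns^{\rm T}Vs/2\},&\|s\|_\infty\le n^{-1/3},\\ \exp(-c\delta^{2q}n^{1/3}),&\text{otherwise}.\end{cases}$$
The first line follows by expanding the cosine, and the second by retaining one pair consisting of zero and a unit coordinate vector. Since $\log\det(2\pi nV)\le n^{o(1)}$, Fourier inversion yields
$$\max_x{\rm pr}(U=x)\le\{1+o(1)\}\det(2\pi nV)^{-1/2}. \tag{A3}$$

Now let $y=x-EU$ satisfy $\|y\|\le n^{0.55}$, and put $\beta=(nV)^{-1}y$, so that $\|\beta\|\le n^{-0.45+o(1)}$. Tilting the law of $\xi$ by $\exp(\beta^{\rm T}\xi)$ changes each probability by a factor $1+O(\|\beta\|)$. It therefore changes $\det V$ by a factor $1+o(1)$, and (A3) holds for the tilted law too. Also
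$$n\log E\exp\{\beta^{\rm T}(\xi-E\xi)\}=n\beta^{\rm T}V\beta/2+O(n\|\beta\|^3),$$
and the remainder is $o(1)$. Undoing the tilt gives, uniformly over these $x$,
$$-\log{\rm pr}(U=x)\ge\tfrac12y^{\rm T}(nV)^{-1}y+\tfrac12\log\det(2\pi nV)-o(1).$$
By Hoeffding's inequality, the remaining $x$ have total probability smaller than any power of $n$. For those $x$ the left side is nonnegative and the right side is polynomially bounded. Taking expectations,
$${\rm ent}(U)\ge\tfrac12\log\det(2\pi enV)-o(1).$$

For each margin, add independent uniform noise on a unit cube and use the maximum entropy property of the normal law. With $V_B$ the corresponding diagonal block of $V$,
$${\rm ent}(U_B)\le\tfrac12\log\det\{2\pi e(nV_B+I/12)\}=\tfrac12\log\det(2\pi enV_B)+o(1).$$
The quantity in the lemma is thus at most $-\frac12\log\det\Gamma+o(1)$, where $\Gamma$ has blocks $V_B^{-1/2}V_{BB'}V_{B'}^{-1/2}$.

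We claim that $\Gamma\succeq\delta I$. Equivalently, ${\rm var}(\sum_Bh_B)\ge\delta\sum_B{\rm var}(h_B)$ for all functions $h_B$ of one subject's pattern in block $B$. Reveal that subject's $q$ predictors one at a time, and let $h_{Bj}$ be the martingale differences of $h_B$. Given the past, $h_{Bj}$ is a centred function of the block $B$ coordinates of predictor $j$ alone. Since $F^*\ge\delta\prod_BF_B^*$, we have
$$E\Big(\sum_Bh_{Bj}\Big)^2\ge\delta\sum_BE(h_{Bj}^2).$$
Summing over $j$ proves the claim.

Because $\operatorname{tr}(\Gamma-I)=0$ and $x-1-\log x\le(x-1)^2/x$, it follows that $-\log\det\Gamma\le\|\Gamma-I\|_F^2/\delta$. The standardized indicators form an orthonormal basis for the centred functions of a block. By Parseval's identity, $\|\Gamma_{BB'}\|_F^2$ is therefore the $\chi^2$-information between the two patterns. By independence of the predictors, this equals $m^*(B,B')^q-1$. ∎

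## REFERENCES

Bai, Z. & Hsing, T. (2005). The broken sample problem. *Probab. Theory Relat. Fields* **131**, 528–52.

Bhattacharya, R. N. & Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions.* New York: Wiley.

Butucea, C., Mammen, E., Ndaoud, M. & Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* **51**, 312–33.

Cullina, D., Mittal, P. & Kiyavash, N. (2018). Fundamental limits of database alignment. *Proc. IEEE Int. Symp. Inf. Theory*, 651–5.

DeGroot, M. H. & Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.* **8**, 264–78.

Dembo, A. & Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer.

Fellegi, I. P. & Sunter, A. B. (1969). A theory for record linkage. *J. Am. Statist. Assoc.* **64**, 1183–210.

Gao, X. & Carroll, R. J. (2017). Data integration with high dimensionality. *Biometrika* **104**, 251–72.

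Jiao, S., Wu, Y. & Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Kolar, M., Lafferty, J. & Wasserman, L. (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res.* **12**, 2415–35.

Lin, D.-Y. & Sullivan, P. F. (2009). Meta-analysis of genome-wide association studies with overlapping subjects. *Am. J. Hum. Genet.* **85**, 862–72.

Paslev, V. & Huleihel, W. (2023). Testing dependency of unlabeled databases. arXiv:2311.05874.

Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Turley, P. et al. (2018). Multi-trait analysis of genome-wide association summary statistics using MTAG. *Nat. Genet.* **50**, 229–37.

Wang, R. & Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

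Wu, S., Gao, X. & Carroll, R. J. (2023). Model selection of generalized estimating equation with divergent model size. *Statist. Sinica* **33**, 237–58.
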